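# Minimax theorems on hereditarily unicoherent continua

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two minimax theorems of Ricceri concern functions $f:X\times I\to\mathbf R$, with $I$ a real interval, such that each $f(x,\cdot)$ has a connected set of global maxima. We determine which metrizable continua can replace $I$ when $X$ is locally connected. If the hypotheses on $f(\cdot,y)$ hold for every $y$, they are exactly the hereditarily unicoherent ones. These may have any dimension and need not have the fixed point property. If inf-connectedness is required only for a dense set of parameters, they are exactly the dendrites whose arcs have non-empty interior. Applications to games and to farthest points follow.

&nbsp;

For a function $f:X\times Y\to\mathbf R$, put
$$f_*=\sup_Y\inf_Xf\ ,\qquad f^*=\inf_X\sup_Yf\ .$$
Sion's theorem ([17]) derives the equality $f_*=f^*$ from quasi-convexity in $x$ and quasi-concavity in $y$, together with compactness and semicontinuity.

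In [15], Ricceri showed that, when $Y$ is a compact real interval, quasi-concavity can be weakened to the following condition:

$(M)$ for each $x\in X$, the global maxima of $f(x,\cdot)$ form a connected set.

Call a real function $g$ *inf-connected* if all the sets $\{g<r\}$ are connected, and *relatively inf-compact* if each of them lies in a compact set. By Theorems 1 and 2 of [15], for any topological space $X$, condition $(M)$ gives $f_*=f^*$ in either of these cases:

$(R_1)$ $f$ is continuous, $\inf_{y\in Y}f(\cdot,y)$ is relatively inf-compact, and each $f(\cdot,y)$ has a connected set of global minima;

$(R_2)$ $f$ is upper semicontinuous, each $f(\cdot,y)$ is continuous, and $f(\cdot,y)$ is inf-connected for all $y$ in a dense set $D\subseteq Y$.

Ricceri also observed that both results fail when $Y$ is a circle. This leads to our question: which property of the interval is responsible for them?

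Fixed point theory gives a partial answer. Composing the multifunctions of global minima and of global maxima, one sees that the first result persists if every upper semicontinuous continuum-valued multifunction from $Y$ into itself has a fixed point. This is so for dendrites (Wallace, [18]). More generally, it is so for hereditarily unicoherent metrizable continua which are arcwise connected (Ward, [19]) or hereditarily decomposable (Mańka, [10]). In the arcwise connected case, Ward also proved that hereditary unicoherence is necessary for this fixed point property. Other non-convex minimax theorems ask for more than $(M)$, such as contractible sets of extrema ([4]) or connected intersections of level sets ([9]).

We show that, when $X$ is locally connected (for instance, a convex set in a normed space), no fixed point property of $Y$ is needed: hereditary unicoherence alone is necessary and sufficient.

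All spaces are non-empty. A *continuum* is a compact connected Hausdorff space. It is *hereditarily unicoherent* if any two of its subcontinua have a connected (possibly empty) intersection. A *dendrite* is a locally connected metrizable continuum containing no simple closed curve. Our reference for continua is [11]. Hereditarily unicoherent continua include dendrites, solenoids, all tree-like continua (some of which admit fixed-point-free maps, [1]) and all hereditarily indecomposable continua (which exist in every dimension, [2]).

We prove four main theorems. The first two give sufficiency.

**THEOREM 1.** – *Let $X$ be a locally connected space, let $Y$ be a hereditarily unicoherent continuum and let $f:X\times Y\to\mathbf R$ be a continuous function satisfying $(M)$, with $\inf_{y\in Y}f(\cdot,y)$ relatively inf-compact.*

*Then, either $f_*=f^*$, or there is $\tilde y\in Y$ such that $f(\cdot,\tilde y)$ has two global minima lying in distinct components of the set $\{x\in X: f(x,\tilde y)<f^*\}$. In particular, $(R_1)$ implies $f_*=f^*$.*

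**THEOREM 2.** – *Let $X$ be a topological space, let $Y$ be a hereditarily unicoherent continuum and let $f:X\times Y\to\mathbf R$ satisfy $(M)$ and $(R_2)$ with $D=Y$. Suppose that $X$ is locally connected, or that each $f(\cdot,y)$ is relatively inf-compact.*

*Then, $f_*=f^*$.*

Let $S^1$ be the unit circle of $\mathbf R^2$. The restriction to $S^1$ of an affine function is inf-connected and has a connected set of global minima. So, the next result shows that Theorems 1 and 2 fail for every other metrizable continuum.

**THEOREM 3.** – *Let $Y$ be a metrizable continuum which is not hereditarily unicoherent.*

*Then, there are continuous functions $u,v,w:Y\to\mathbf R$ such that the function $f:S^1\times Y\to\mathbf R$ given by*
$$f(s,t,y)=su(y)+tv(y)+w(y)$$
*satisfies $(M)$ and $f_*<f^*$.*

Allowing an arbitrary dense set $D$ in $(R_2)$ changes the answer, and then local connectedness of $X$ makes no difference.

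**THEOREM 4.** – *For a metrizable continuum $Y$, the following are equivalent:*

*$(i)$ $Y$ is a dendrite in which every arc has non-empty interior;*

*$(ii)$ $f_*=f^*$ for every topological space $X$ and every $f:X\times Y\to\mathbf R$ satisfying $(M)$ and $(R_2)$;*

*$(iii)$ $f_*=f^*$ for every locally connected space $X$ and every continuous $f:X\times Y\to\mathbf R$ satisfying $(M)$ and $(R_2)$.*

**REMARK 1.** – Local connectedness cannot be removed from Theorem 1. Let $(Y,d)$ be a metric continuum carrying an upper semicontinuous continuum-valued multifunction $T:Y\to2^Y$ without fixed points. An example is a non-trivial translation of a solenoid. The graph $\Gamma$ of $T$ is closed and misses the diagonal. Take $X=Y$ and
$$f(x,y)=\frac{d(x,y)}{d(x,y)+\operatorname{dist}((x,y),\Gamma)}\ .$$
Then $f(\cdot,y)$ has minimum $0$, attained only at $y$, and $f(x,\cdot)$ has maximum $1$, attained exactly on $T(x)$. So $(M)$ and $(R_1)$ hold, while $f_*=0<1=f^*$. Thus, if $X$ is unrestricted, the fixed point property recalled above is necessary, as well as sufficient, for Ricceri's first theorem.

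The last hypothesis of Theorem 2 cannot be removed either. Let $Y$ be a solenoid, $X=Y\times\,]0,+\infty[$ and $f(a,t,y)=-t\,d(a,y)$. Condition $(M)$ is clear. Each set $\{f(\cdot,\cdot,y)<r\}$ is either $X$ or homeomorphic to $(Y\setminus\{y\})\times\,]0,+\infty[$, and so it is connected. However, $f_*=-\infty$ and $f^*=0$.

&nbsp;

The proofs in [15] rest on Theorem 2.2 of [13]: a connected subset of $X\times I$ which projects onto $I$ meets the graph of every upper semicontinuous continuum-valued multifunction from $X$ into $I$. This is false for every non-degenerate metrizable continuum $Y$ other than an arc, since the complement of the diagonal in $Y\times Y$ is then connected ([5]). So, a different tool is required.

In a hereditarily unicoherent continuum, the intersection of any family of subcontinua is connected. Hence, any two points $p,q$ lie in a smallest subcontinuum, which we denote by $[p,q]$. Clearly,
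$$[p,p]=\{p\}\ ,\qquad [p,q]\subseteq[p,z]\cup[z,q]\tag{1}$$
for all $p,q,z$. Our tool is an analogue of the Fan–Browder theorem ([3]), with subcontinua in place of convex sets.

**THEOREM 5.** – *Let $Y$ be a hereditarily unicoherent continuum and let $H:Y\to2^Y$ be a multifunction such that each point of $Y$ has a neighbourhood $V$ with $\bigcap_{z\in V}H(z)\neq\emptyset$.*

*Then, there exist $y\in Y$ and $p,q\in H(y)$ such that $y\in[p,q]$.*

PROOF. By compactness, there are open sets $U_1,\dots,U_n$ covering $Y$ and points $p_1,\dots,p_n$ such that $p_i\in H(y)$ for all $y\in U_i$. Suppose that the conclusion fails. Then
$$y\in U_i\cap U_j\ \Longrightarrow\ y\notin[p_i,p_j]\tag{2}$$
for all $i,j$, including $i=j$.

Fix $y\in Y$. By $(1)$, the relation "$y\notin[p_i,p_j]$" between the indices $i,j$ is symmetric and transitive. Choose $i$ with $y\in U_i$ and set
$$N(y)=\{j: y\notin[p_i,p_j]\}\ .$$
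By $(2)$ and transitivity, $N(y)$ contains $i$ and does not depend on the choice of $i$. Transitivity also gives
$$N(y)=\{j: y\notin[p_k,p_j]\}\quad\text{for every }k\in N(y)\ .\tag{3}$$
Moreover,
$$N(y)\subseteq N(z)\quad\text{for all }z\text{ in a neighbourhood of }y\ ,\tag{4}$$
namely for all $z\in U_i\setminus\bigcup_{j\in N(y)}[p_i,p_j]$.

Now, choose $y_0\in Y$ so that $J=N(y_0)$ has the least possible cardinality. Fix $k\in J$ and put
$$L=\bigcap_{j\notin J}[p_k,p_j]\ ,$$
with $L=Y$ if $J=\{1,\dots,n\}$. The set $L$ contains $p_k$ and, by $(3)$, it contains $y_0$. By hereditary unicoherence, it is connected. Consider
$$E=\{z\in L: k\in N(z)\}\ .$$
This set contains $y_0$ and, by $(4)$, is open in $L$.

We claim that $E$ is also closed in $L$. If $z\in E$, then $(3)$ and the definition of $L$ give $N(z)\subseteq J$, and so $N(z)=J$ by minimality. If $z'\in L\cap\overline E$, then $(4)$ provides $z\in E$ with $N(z')\subseteq N(z)=J$. By minimality again, $N(z')=J$, and so $z'\in E$.

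Therefore $E=L$, and in particular $k\in N(p_k)$. By $(3)$, this means that $p_k\notin[p_k,p_k]$, a contradiction. $\triangle$

&nbsp;

Taking $H(y)=\{p_i: y\notin C_i\}$, one gets a KKM theorem: closed sets $C_1,\dots,C_n\subseteq Y$ have a common point if $[p_i,p_j]\subseteq C_i\cup C_j$ for all $i,j$. This is known for trees (see [12], Theorem 5). For general hereditarily unicoherent continua, the closest result we know is the almost fixed point theorem of Gray and Vaughan ([6]), which concerns finite covers by subcontinua rather than open covers.

We will use two standard facts about an upper semicontinuous multifunction with non-empty values. If its values are compact, it maps compact sets to compact sets. If its values are connected, it maps connected sets to connected sets ([7]). We also need:

**PROPOSITION A** ([15], Proposition 1). – *Let $Z,\Lambda$ be topological spaces and let $g:Z\times\Lambda\to\mathbf R$ be lower semicontinuous, with each $g(z,\cdot)$ continuous. Suppose that every point of $\Lambda$ has a neighbourhood $V$ for which $\inf_{\lambda\in V}g(\cdot,\lambda)$ is relatively inf-compact.*

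*Then, the multifunction sending $\lambda$ to the set of global minima of $g(\cdot,\lambda)$ is upper semicontinuous.*

Given a multifunction $\Phi:X\to2^Y$ and $y\in Y$, we write
$$\Omega(y)=\{x\in X: y\notin\Phi(x)\}\ .$$

**PROPOSITION 1.** – *Let $X$ be a topological space, $Y$ a hereditarily unicoherent continuum and $\Phi:X\to2^Y$ an upper semicontinuous continuum-valued multifunction. Let $y\in Y$ and let $S\subseteq\Omega(y)$ be connected.*

*$(a)$ If $X$ is locally connected, every non-empty compact set $K\subseteq S$ lies in a connected open set $W$ such that $y\notin\overline{\Phi(W)}$.*

*$(b)$ If $X$ is locally connected, or if $S$ lies in a compact subset of $\Omega(y)$, then $y\notin[p,q]$ for all $p,q\in\Phi(S)$.*

PROOF. $(a)$ For each $x\in S$, the compact set $\Phi(x)$ has an open neighbourhood whose closure misses $y$. So, $x$ has a connected open neighbourhood $W_x$ with $y\notin\overline{\Phi(W_x)}$. Finitely many of the sets $W_x$ cover $K$. Since $S$ is connected, any two of them are joined by a finite chain of sets $W_x$ in which consecutive members meet. Adding these chains, we get a finite family whose union $W$ is as required.

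$(b)$ Let $p\in\Phi(x)$ and $q\in\Phi(x')$, with $x,x'\in S$. In the first case, apply $(a)$ with $K=\{x,x'\}$. Then $\overline{\Phi(W)}$ is a continuum which contains $p,q$ and misses $y$. In the second case, $\Phi(S)$ lies in a compact set missing $y$, and so $\overline{\Phi(S)}$ is such a continuum. $\triangle$

&nbsp;

These results yield a coincidence theorem. For coincidence theorems with values in trees, see [16].

**THEOREM 6.** – *Let $X$ be a locally connected space, $Y$ a hereditarily unicoherent continuum and $\Phi:X\to2^Y$ an upper semicontinuous continuum-valued multifunction. Let $F:Y\to2^X$ be upper semicontinuous, with non-empty compact values.*

*Then, there is $\tilde y\in Y$ such that no connected subset of $\Omega(\tilde y)$ contains $F(\tilde y)$. In particular, if the values of $F$ are connected, there is $\tilde x\in F(\tilde y)$ with $\tilde y\in\Phi(\tilde x)$.*

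PROOF. Suppose that, for each $y\in Y$, the set $F(y)$ lies in a component $C(y)$ of $\Omega(y)$. Put $H(y)=\Phi(C(y))$.

Fix $y_0\in Y$. By Proposition 1$(a)$, there is a connected open set $W\supseteq F(y_0)$ with $y_0\notin\overline{\Phi(W)}$. Then
$$V=\{y\in Y: F(y)\subseteq W\}\setminus\overline{\Phi(W)}$$
is an open neighbourhood of $y_0$. For $y\in V$, the set $W$ is a connected subset of $\Omega(y)$ containing $F(y)$. Hence $W\subseteq C(y)$, and so $\Phi(W)\subseteq H(y)$.

Thus, Theorem 5 applies to $H$. It gives $y\in Y$ and $p,q\in\Phi(C(y))$ with $y\in[p,q]$, contrary to Proposition 1$(b)$. $\triangle$

&nbsp;

We turn to the main theorems. In their proofs, $\Phi(x)$ is the set of global maxima of $f(x,\cdot)$. By $(M)$, it is a continuum. By Proposition A, applied to $-f$ with $Z=Y$ and $\Lambda=X$, the multifunction $\Phi$ is upper semicontinuous. Since $\sup_Yf(x,\cdot)\geq f^*$ for all $x$, we have
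$$\{x\in X: f(x,y)<f^*\}\subseteq\Omega(y)\tag{5}$$
for all $y\in Y$.

*Proof of Theorem 1.* Suppose that $f_*<f^*$, and let $F(y)$ be the set of global minima of $f(\cdot,y)$. The sets $\{f(\cdot,y)\leq r\}$ are closed and compact, and so $F(y)$ is non-empty and compact. By Proposition A, $F$ is upper semicontinuous. Let $\tilde y$ be given by Theorem 6. As $\inf_Xf(\cdot,\tilde y)\leq f_*$, the set $F(\tilde y)$ is contained in $\{x\in X: f(x,\tilde y)<f^*\}$. By $(5)$ and the choice of $\tilde y$, it meets at least two components of this set. $\triangle$

*Proof of Theorem 2.* Suppose that $f_*<r<f^*$ for some $r\in\mathbf R$, and put
$$G(y)=\{x\in X: f(x,y)<r\}\ ,\qquad H(y)=\Phi(G(y))\ .\tag{6}$$
Each $G(y)$ is non-empty, and each set $\{y\in Y: x\in G(y)\}$ is open. So, Theorem 5 gives $y\in Y$ and $p,q\in\Phi(G(y))$ with $y\in[p,q]$.

On the other hand, $G(y)$ is connected and, by $(5)$,
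$$G(y)\subseteq\{x\in X: f(x,y)\leq r\}\subseteq\Omega(y)\ .$$
The middle set is compact when $f(\cdot,y)$ is relatively inf-compact. Under either hypothesis, Proposition 1$(b)$ gives $y\notin[p,q]$, a contradiction. $\triangle$

*Proof of Theorem 3.* Let $d$ be a compatible metric on $Y$. There are subcontinua $A,B$ with $A\cap B=P\cup Q$, where $P,Q$ are non-empty, closed and disjoint. Fix $p\in P$ and $q\in Q$, and set
$$h(y)=\frac{d(y,Q)-d(y,P)}{\big(d(y,Q)+d(y,P)\big)\big(1+d(y,\{p,q\})\big)}\ .$$
The function $h$ is continuous and has no zero in $A\cap B$. Moreover, $h(p)=1$, $h(q)=-1$ and $|h|<1$ elsewhere. For $(s,t)\in S^1$, define
$$f(s,t,y)=sh(y)-(1+t)d(y,A)-(1-t)d(y,B)\ .$$
This function has the required form, and $f(s,t,y)\leq|s|$. The set of those $y$ for which equality holds is $\{p\}$ if $s>0$, $\{q\}$ if $s<0$, $A$ if $(s,t)=(0,1)$, and $B$ if $(s,t)=(0,-1)$. Hence, $(M)$ holds and $f^*=0$. Finally,
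$$\min_{(s,t)\in S^1}f(s,t,y)=-d(y,A)-d(y,B)-\sqrt{h(y)^2+\big(d(y,A)-d(y,B)\big)^2}\ .$$
The right-hand side is continuous and negative on the compact space $Y$. So $f_*<0$. $\triangle$

*Proof of Theorem 4.* $(i)\Rightarrow(ii)$. A dendrite is hereditarily unicoherent. For distinct points $p,q$ of it, $[p,q]$ is an arc, and it lies in every connected set containing $p$ and $q$ ([11], Chapter X).

Suppose that $f_*<r<f^*$, and define $G,H$ by $(6)$. As before, Theorem 5 gives $y\in Y$, $x,x'\in G(y)$, $p\in\Phi(x)$ and $q\in\Phi(x')$ with $y\in[p,q]$. By $(5)$, $y\neq p$, and so $p\neq q$. The set $\{z\in Y: x,x'\in G(z)\}$ is an open neighbourhood of $y$, and so it contains a subarc of $[p,q]$. By $(i)$, this subarc contains a point $z\in D$. Then $\Phi(G(z))$ is a connected set containing $p$ and $q$. Hence it contains $z$, contrary to $(5)$.

The implication $(ii)\Rightarrow(iii)$ is trivial.

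$(iii)\Rightarrow(i)$. By Theorem 3, $Y$ is hereditarily unicoherent, and so it contains no simple closed curve. Suppose that some subcontinuum $K$ with empty interior contains two distinct points $p,q$. Take $X=[-1,1]\times[1,+\infty[$ and
$$f(s,t,y)=-\max\{s,0\}\,d(y,p)-\max\{-s,0\}\,d(y,q)-t\,d(y,K)\ .$$
The maximum of $f(s,t,\cdot)$ is $0$. It is attained exactly on $\{p\}$, $K$ or $\{q\}$, according as $s>0$, $s=0$ or $s<0$. So, $(M)$ holds and $f^*=0$.

Let $y$ belong to the dense set $D=Y\setminus K$, and let $r\in\mathbf R$. The set $\{f(\cdot,\cdot,y)<r\}$ contains $\{s\}\times[t,+\infty[$ whenever it contains $(s,t)$. It also contains $[-1,1]\times\{t\}$ for all large $t$. Hence it is connected, and $(R_2)$ holds. But, for every $y\in Y$,
$$\inf_Xf(\cdot,\cdot,y)\leq-\max\{d(y,p),d(y,q)\}\leq-\tfrac12d(p,q)\ ,$$
which contradicts $(iii)$.

So, every non-degenerate subcontinuum of $Y$ has non-empty interior. A metrizable continuum which is not locally connected contains a non-degenerate subcontinuum that is the limit of a sequence of subcontinua disjoint from it ([11], Theorem 5.12). Such a subcontinuum has empty interior. Therefore $Y$ is locally connected, and $(i)$ follows. $\triangle$

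**REMARK 2.** – One variant is not settled here: that of $(R_2)$ with $D=Y$, with no local connectedness and no inf-compactness. In that variant, $f_*=f^*$ holds for every dendrite (take $z=y$ in the proof of $(i)\Rightarrow(ii)$), but can fail for solenoids (Remark 1). We have no intrinsic description of the corresponding class of continua.

&nbsp;

Our first application treats the two spaces symmetrically. It should be compared with Theorem 4 of [14], where one strategy space is an arc and all the superlevel sets of the payoffs are connected.

**THEOREM 7.** – *Let $X,Y$ be metrizable continua, at least one of which is locally connected. The following are equivalent:*

*$(i)$ at least one of $X,Y$ is hereditarily unicoherent;*

*$(ii)$ whenever $g_1,g_2:X\times Y\to\mathbf R$ are continuous and all the functions $g_1(\cdot,y)$, $g_2(x,\cdot)$ have connected sets of global maxima, there is $(\tilde x,\tilde y)\in X\times Y$ such that*
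$$g_1(\tilde x,\tilde y)=\max_Xg_1(\cdot,\tilde y)\ ,\qquad g_2(\tilde x,\tilde y)=\max_Yg_2(\tilde x,\cdot)\ ;$$

*$(iii)$ $f_*=f^*$ for every $f:X\times Y\to\mathbf R$ satisfying $(M)$ and $(R_1)$.*

PROOF. $(i)\Rightarrow(ii)$. By symmetry, we may suppose that $X$ is locally connected. Let $F(y)$ and $\Phi(x)$ be the sets of global maxima of $g_1(\cdot,y)$ and $g_2(x,\cdot)$. Both multifunctions are continuum-valued and, by Proposition A, upper semicontinuous. If $Y$ is hereditarily unicoherent, Theorem 6 gives the conclusion. If $X$ is, apply Theorem 6, with both spaces equal to $X$, to $F\circ\Phi$ and the identity. We get $\tilde x\in F(\Phi(\tilde x))$, as required. (This second case is Wallace's theorem.)

$(ii)\Rightarrow(iii)$. Take $g_1=-f$ and $g_2=f$ to get a saddle point of $f$.

$(iii)\Rightarrow(i)$. Suppose that neither space is hereditarily unicoherent. Choose $A,B,p,q,h$ for $Y$ as in the proof of Theorem 3, and put $k=d(\cdot,B)-d(\cdot,A)$. Since $h$ has no zero in $A\cap B$, we have
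$$k>0\ \text{ on }A\cap\{h=0\}\ ,\qquad k<0\ \text{ on }B\cap\{h=0\}\ .\tag{7}$$
Let $A',B',p',q',h',k'$ be the corresponding objects for $X$. Consider the closed subsets of $X\times Y$
$$\Gamma_1=\big(\{h'\geq0\}\times\{p\}\big)\cup\big(\{h'\leq0\}\times\{q\}\big)\cup\big(\{h'=0,\,k'\geq0\}\times A\big)\cup\big(\{h'=0,\,k'\leq0\}\times B\big),$$
$$\Gamma_0=\big(\{q'\}\times\{h\geq0\}\big)\cup\big(\{p'\}\times\{h\leq0\}\big)\cup\big(B'\times\{h=0,\,k\geq0\}\big)\cup\big(A'\times\{h=0,\,k\leq0\}\big).$$
The section of $\Gamma_1$ at any $x\in X$ is one of the continua $\{p\},\{q\},A,B,A\cup B$. Likewise, the section of $\Gamma_0$ at any $y\in Y$ is a continuum.

We claim that $\Gamma_0\cap\Gamma_1=\emptyset$. Let $(x,y)$ lie in both sets. If $h'(x)>0$, then $y=p$, and so $x=q'$, which is impossible. If $h'(x)<0$, then $y=q$, and so $x=p'$, which is impossible too. Thus $h'(x)=0$. Then $x\notin\{p',q'\}$, whence $h(y)=0$ and $y\notin\{p,q\}$. So, $(x,y)$ lies in one of the last two pieces of each set.

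If $k'(x)\geq0$ and $y\in A$, then $k(y)>0$ by $(7)$. This forces $x\in B'$, and so $k'(x)<0$, a contradiction. If $k'(x)\leq0$ and $y\in B$, we get in the same way $k(y)<0$, $x\in A'$ and $k'(x)>0$. The claim follows.

Now, put
$$f=\frac{\operatorname{dist}(\cdot,\Gamma_0)}{\operatorname{dist}(\cdot,\Gamma_0)+\operatorname{dist}(\cdot,\Gamma_1)}\ .$$
The sets of global minima of the functions $f(\cdot,y)$ are the sections of $\Gamma_0$, and the sets of global maxima of the functions $f(x,\cdot)$ are the sections of $\Gamma_1$. So $(M)$ and $(R_1)$ hold, while $f_*=0<1=f^*$. $\triangle$

&nbsp;

The second application is geometric. Klee ([8]) proved that a compact subset of a Banach space is a singleton if each point of the space has a unique farthest point in it. Uniqueness cannot be replaced by connectedness in general, as a circle in the Euclidean plane shows. For hereditarily unicoherent continua it can, and no linear structure is needed.

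**THEOREM 8.** – *Let $(X,d)$ be a locally connected metric space and let $Y\subseteq X$ be a hereditarily unicoherent continuum with more than one point.*

*Then, for some $x\in X$, the set*
$$\Phi(x)=\Big\{y\in Y: d(x,y)=\max_{z\in Y}d(x,z)\Big\}$$
*is disconnected.*

PROOF. By Proposition A, $\Phi$ is upper semicontinuous. If all its values were connected, Theorem 6, with $F(y)=\{y\}$, would give $\tilde y\in\Phi(\tilde y)$. Then $\max_{z\in Y}d(\tilde y,z)=0$, and $Y$ would be a singleton. $\triangle$

&nbsp;
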